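# The optimal smoothness of the separator in the sandwich theorem for quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sandwich theorem of Suzuki and Kuroiwa places a quasiaffine function between $f$ and $-g$ when $f$ and $g$ are quasiconvex and satisfy a separation condition. We determine how smooth this separator can be made when $f$ and $g$ are coercive on $\mathbb R^n$. For $C^{2,1}$ data it can be chosen of class $C^2$. Planar examples show that the hypothesis $C^{2,1}$ is sharp, and that even $C^\infty$ data guarantee no modulus of continuity for the second derivative. For analytic data the optimal order is three, and for analytic pseudoconvex data there is an analytic separator.

## 1. Introduction

In convex programming, an affine function can be placed between $f$ and $-g$ whenever $f$ and $g$ are real-valued convex functions on $\mathbb R^n$ with $f\ge -g$. Suzuki and Kuroiwa [9] found a quasiconvex counterpart, whose main hypothesis is

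$$0\notin B=\operatorname{co}\{x-x'\mid f(x)+g(x')<0\}.\tag{1}$$

Their separator has the form $k(\langle w,\cdot\rangle)$, where $k$ is only known to be non-decreasing.

In this paper, we find how far that conclusion can be improved. For coercive quasiconvex functions on $\mathbb R^n$ satisfying (1), we prove the following. The negative statements are shown by examples in $\mathbb R^2$.

- Data of class $C^{2,1}$ have a $C^2$ separator (Theorem 1).
- No prescribed modulus of continuity of its second derivative can be guaranteed, even if the data are $C^\infty$ and both $e^f$ and $g$ are convex (Theorem 3).
- If the Lipschitz condition on the Hessians is replaced by any weaker modulus, there may be no twice differentiable separator (Theorem 4).
- Analytic data have a $C^{3,\gamma}$ separator for some $\gamma>0$, and an analytic one if they are pseudoconvex (Theorem 2). No fixed $\gamma$ works for all analytic data (Theorem 5).

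The problem reduces to inserting a monotone function between two marginal functions. The closest earlier results are of two kinds. Ilmanen's lemma [6, 4] inserts a $C^{1,1}$ function between a semiconcave function and a semiconvex minorant. Kiselman [7] studied a single marginal function, the boundary of the shadow of a convex body in $\mathbb R^3$. It is twice differentiable for $C^{2,1}$ bodies and $C^{2,\gamma}$ for analytic bodies, but it need not be $C^2$ for $C^\infty$ bodies. See also Ancona [2]. Theorems 1 and 2 give more smoothness than either approach, because the singularities of the two marginal functions have opposite signs.

Section 2 fixes notation. Sections 3 and 4 prove the smooth and analytic sandwich theorems, and Section 5 constructs the counterexamples. Section 6 compares the results with the convex case and shows that coercivity and finite dimension are needed in Theorem 1.

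## 2. Preliminaries

A pair $(f,g)$ is *admissible* if $f$ and $g$ are real-valued, continuous and quasiconvex, tend to $+\infty$ at infinity, and satisfy (1). A *separator* is a real-valued evenly quasiaffine function $K$ with $f\ge K\ge-g$. By [8], evenly quasiaffine functions are exactly the functions $k(\langle w,\cdot\rangle)$ with $k$ non-decreasing, and they include all continuous quasiaffine functions.

Admissible pairs satisfy the hypotheses of [9, Theorem 1]. Indeed, a continuous quasiconvex $f$ that is bounded below is the supremum, over unit vectors $w$, of the real-valued functions $x\mapsto\inf\{f(x')\mid\langle w,x'-x\rangle\ge0\}$. Hence it belongs to the class $\Xi$ of [9].

Two remarks will be used in the examples. First, the existence of a separator implies (1), since then $\langle w,\cdot\rangle<0$ on $B$. Second, suppose that $f$ and $g$ are differentiable, $f(x)=-g(x)$ and $\nabla f(x)\ne0$. Then every separator has gradient $\nabla f(x)$ at $x$, so its direction $w$ is parallel to $\nabla f(x)$.

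A differentiable quasiconvex function satisfies

$$f(x')\le f(x)\ \Longrightarrow\ \langle\nabla f(x),x'-x\rangle\le0.\tag{2}$$

It is *pseudoconvex* if all its critical points are global minimizers.

A *modulus* is an increasing, concave, continuous function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The class $C^{r,\omega}$ consists of the $C^r$ functions whose $r$-th derivatives have modulus of continuity $O(\omega)$ on compact sets. For $\omega(s)=s^\gamma$ we write $C^{r,\gamma}$. We fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$.

Let $(f,g)$ be admissible on $\mathbb R^n$. If $B=\emptyset$, a constant is a separator, so we assume $B\neq\emptyset$. Since $B$ is open, there is a unit vector $v$ with $\langle v,\cdot\rangle<0$ on $B$. Following [9], put

$$a(t)=\min\{f(x)\mid\langle v,x\rangle\ge t\},\qquad b(t)=\max\{-g(x)\mid\langle v,x\rangle\le t\}.$$

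These functions are continuous and non-decreasing, and $a\ge b$. Every non-decreasing $k$ with $a\ge k\ge b$ gives a separator.

The set $S(t)$ of minimizers defining $a(t)$ is locally bounded in $t$ and has closed graph. Moreover,

$$a(t+s)\le f(x+se)\qquad\text{for }x\in S(t),\ \langle v,e\rangle=1,\ s\in\mathbb R.\tag{3}$$

Put $\alpha=\min f$, $\beta=\max(-g)$, and

$$t_-=\max\{t\mid a(t)=\alpha\},\qquad t_+=\min\{t\mid b(t)=\beta\},\qquad Z=\{t\mid a(t)=b(t)\}.$$

Then $\alpha<\beta$, $t_-<t_+$, and $Z$ is compact. Replacing $(f,g,v)$ by $(g,f,-v)$ replaces $a(t)$ by $-b(-t)$. Thus every statement about $a$ has a counterpart for $b$.

## 3. Sandwich theorem for smooth functions

Inequalities for second derivatives are understood in the sense of distributions. We use Schwarz's theorem: for continuous $\varphi$ and $u$, one has $\varphi''\le u$ if and only if

$$\limsup_{s\to0}\frac{\varphi(t+s)+\varphi(t-s)-2\varphi(t)}{s^2}\le u(t)\quad\text{for all }t.$$

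In this section $f,g\in C^{2,1}$. By (3), $a''$ is locally bounded above. Likewise, $b''$ is locally bounded below. Define

$$U(t)=\inf\{c\mid a''\le c\text{ near }t\},\qquad W(t)=\sup\{c\mid b''\ge c\text{ near }t\}.$$

Then $U$ is usc and $W$ is lsc. At $z\in Z$ a semiconcave function touches a semiconvex minorant. Hence both are differentiable at $z$, with a common derivative $p\ge0$, and

$$\tfrac12W(z)s^2-o(s^2)\le b(z+s)-a(z)-ps\le a(z+s)-a(z)-ps\le\tfrac12U(z)s^2+o(s^2).\tag{4}$$

In particular, $W\le U$ on $Z$.

The first lemma concerns arbitrary functions $a,b$, with $Z,U,W$ defined as above. Its first step adapts the convex envelope proof of Ilmanen's lemma in [4].

**Lemma 1.** *Let $a\ge b$ be bounded, continuous and non-decreasing, with $a''\le L$ and $b''\ge-L$ for some $L>0$. Assume that $Z$ is compact and that each $z\in Z$ satisfies one of the following, where $p=a'(z)$:*

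*(A) $p=0$ and $U(z)=W(z)=0$;*

*(B) $p>0$, $\;a(z+s)=a(z)+ps+\frac12U(z)s^2+o(s^2)$, and $b(z+s)=a(z)+ps+\frac12W(z)s^2+o(s^2)$.*

*Then there is a non-decreasing $C^2$ function $k$ with $a\ge k\ge b$.*

**Proof.** *Step 1.* Let $Z_1=\{z\in Z\mid U(z)=W(z)\}$. By (B), the points of $Z\setminus Z_1$ are isolated in $Z$. Hence $Z_1$ is closed, and $U=W$ is continuous on it. Consider the open set

$$G=\bigcup_{z\in Z}\{t\mid 4L|t-z|<a'(z)\}.$$

Points of $Z_1\setminus G$ satisfy (A). Tietze's theorem therefore gives a continuous $\mu:\mathbb R\to[-L,L]$ with $\mu=U$ on $Z_1$ and $\mu=0$ off $G$.

The function $\max\{U-\mu,\mu-W,0\}$ is usc, is at most $2L$, and vanishes on $Z_1$. Choose a continuous $\varepsilon:\mathbb R\to[0,3L]$ that vanishes on $Z_1$ and strictly exceeds this function elsewhere. Put $u_\pm=\mu\pm\varepsilon$. Then $|u_\pm|\le4L$, $U\le u_+$ and $W\ge u_-$. The last two inequalities are strict off $Z_1$.

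Let $V''=u_-$, and let $k^+-V$ be the convex envelope of $a-V$. Since $b-V$ is convex, $b\le k^+\le a$. Also $(k^+)''\ge u_-$, with equality on the open set $\{k^+<a\}$. Where $k^+=a$, the second differences of $k^+$ are at most those of $a$. Thus

$$u_-\le(k^+)''\le u_+.$$

If $k^+(t)=b(t)<a(t)$, then $k^+-b$ is strictly concave near its minimum point $t$, which is impossible. So $k^+>b$ off $Z$.

Since $(k^+)'=a'$ on $Z$, we have $(k^+)'>0$ on $G$. Also $(k^+)'\ge0$ wherever $k^+=a$. Consequently $(k^+)''=u_-\le0$ on the open set $\{(k^+)'<0\}$. If this set were nonempty, $k^+$ would be unbounded below. Hence $k^+$ is non-decreasing.

The symmetric construction gives a function $k^-$ with $k^-<a$ off $Z$. The average $k_1=(k^++k^-)/2$ is non-decreasing, satisfies $u_-\le k_1''\le u_+$, and lies strictly between $b$ and $a$ off $Z$.

*Step 2.* For $z\in Z\setminus Z_1$, let

$$q_z(z+s)=a(z)+a'(z)s+\tfrac14(U(z)+W(z))s^2.$$

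Then $b<q_z<a$ on a punctured neighbourhood of $z$, and $|q_z''-k_1''|\le3\varepsilon(z)$ near $z$. For small $r_z$, the function $\psi_z=\chi((\cdot-z)/r_z)(q_z-k_1)$ satisfies $|\psi_z''|\le C\varepsilon(z)$ and $|\psi_z'|\le Cr_z$, with $C$ independent of $z$.

Take the $r_z$ so small that the supports are disjoint, each meets $Z$ only at $z$, and each $k_1+\psi_z$ is non-decreasing and strictly between $b$ and $a$ off $Z$. Only finitely many of the numbers $\varepsilon(z)$ exceed a given positive number. Therefore $k_2=k_1+\sum\psi_z$ is $C^{1,1}$, and $k_2''$ has an essential limit at every point of $Z$.

*Step 3.* The function $k_2$ is Lipschitz, since $k_2$ and $k_2''$ are bounded. By summing small bump functions, choose a smooth $\delta\ge0$ that vanishes exactly on $Z$, is flat there, and satisfies

$$|\delta'|\le\tfrac12,\qquad \operatorname{Lip}(k_2)\,\delta\le\min\{a-k_2,k_2-b\}.$$

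With a smooth probability density $\vartheta$ supported in $[-1,1]$, put

$$k(t)=\int k_2(t+\delta(t)\xi)\vartheta(\xi)\,d\xi.$$

Then $k$ is non-decreasing, $b\le k\le a$, and $k$ is smooth off $Z$. Its derivative is locally Lipschitz, and almost everywhere

$$k''(t)=\int\big[k_2''(t+\delta\xi)(1+\delta'\xi)^2+k_2'(t+\delta\xi)\delta''\xi\big]\vartheta(\xi)\,d\xi .$$

So $k''$ has an essential limit at every point, including the points of $Z$. Hence $k\in C^2$. ∎

To verify (A) and (B) for the marginal functions, define the usc function

$$m(x)=\inf\{\langle\nabla^2f(x)e,e\rangle\mid\langle v,e\rangle=1\}.$$

Let $z\in Z$. Apply (3) and Schwarz's theorem on both sides of $z$, and use the differentiability of $a$ at $z$. This gives nonzero $s_j\to0$ and points $x_j\in S(z+s_j)$ such that

$$x_j\to x\in S(z),\qquad U(z)\le m(x).\tag{5}$$

If $z=t_-$ and $U(z)>0$, we can take $s_j>0$, because $a$ is constant to the left of $z$.

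The next lemma is a quasiconvex analogue of Kiselman's theorem on twice differentiability [7].

**Lemma 2.** *Let $z\in Z$ and $p=a'(z)$. If $p>0$, then*
$$a(z+s)=a(z)+ps+\tfrac12U(z)s^2+o(s^2).$$
*If $z=t_-$ and $U(z)>0$, the same formula holds as $s\downarrow0$.*

**Proof.** Let $x\in S(z)$. In both cases $a>a(z)$ to the right of $z$, so $\langle v,x\rangle=z$. By (4), for small $\xi$,

$$f(x+\xi)\ge a(z+\langle v,\xi\rangle)\ge f(x)+p\langle v,\xi\rangle-C\langle v,\xi\rangle^2.$$

Hence $\nabla f(x)=pv$ and $m(x)$ is finite. The infimum defining $m(x)$ is then attained at some $e$, and $\nabla^2f(x)e=m(x)v$. Since $f\in C^{2,1}$,

$$\nabla f(x+re)=(p+m(x)r)v+O(r^2).$$

Take any nonzero $s_j\to0$ and $x_j\in S(z+s_j)$ with $x_j\to x$. If $p=0$, assume also that $s_j>0$ and $m(x)>0$. Fix $\eta\in(0,1)$. Put $r_j=s_j-\eta s_j^2$ if $p>0$, and $r_j=(1-\eta)s_j$ if $p=0$. For large $j$,

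$$\langle\nabla f(x+r_je),x_j-x-r_je\rangle\ge(p+m(x)r_j)(s_j-r_j)-o(s_j^2)>0 .$$

By (2) and (3), $f(x+r_je)<a(z+s_j)\le f(x+s_je)$. As $\eta$ is arbitrary,

$$a(z+s_j)=a(z)+ps_j+\tfrac12m(x)s_j^2+o(s_j^2).\tag{6}$$

Applying (3) at the other points of $S(z)$ shows that $m(x)=\min_{S(z)}m$ whenever (6) holds. For the sequence in (5), comparison with (4) shows that this minimum equals $U(z)$. In particular, $m>0$ on $S(z)$ in the second case. Thus every relevant sequence $s_j\to0$ has a subsequence satisfying (6) with $m(x)=U(z)$. ∎

**Lemma 3.** *Let $z\in Z$, $z>t_-$ and $a'(z)=0$. Then $U(z)\le0$, and $a(z)-a(z-\tau)=O(\tau^{39/19})$ as $\tau\downarrow0$.*

**Proof.** Normalize $z=a(z)=0$, and let $x\in S(0)$. Since $f(x+\xi)\ge a(\langle v,\xi\rangle)\ge-C|\xi|^2$ for small $\xi$, we have $\nabla f(x)=0$.

The vectors $e$ with $f(x-e)<0$ form a nonempty open set, and they satisfy $\langle v,e\rangle>0$. For each of them, (2) gives $\partial_ef\ge0$ near $x$. Since $\partial_ef(x)=0$, it follows that $\nabla^2f(x)e=0$. Thus $\nabla^2f(x)=0$, and (5) gives $U(0)\le0$.

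It suffices to prove the second assertion along sequences $\tau=\tau_j\downarrow0$ with $x_j\in S(-\tau)$ and $x_j\to x\in S(0)$. Fix $e$ as above, rescaled so that $\langle v,e\rangle=1$. By Glaeser's inequality [5], the square root of a nonnegative $C^{1,1}$ function is locally Lipschitz. So $R=\sqrt{\partial_ef}$ is Lipschitz near $x$. The points $x(\lambda)=x_j+\lambda(x-x_j)$, $0\le\lambda\le1$, satisfy

$$f(x(\lambda))\le0\le f(x(\lambda)+\tau e).$$

We claim that, if $2\tau\le r\to0$ and $\lambda'=2\tau\lambda/r$, then

$$R(x(\lambda))=O(r)\ \Longrightarrow\ R(x(\lambda'))=O(r^{3/2}\tau^{-1/2}).$$

Indeed, integration gives $f(x(\lambda)+re)\le Cr^3$. The point $x(\lambda')+2\tau e$ lies on the segment from $x_j$ to $x(\lambda)+re$, so its value is also at most $Cr^3$. By the mean value theorem, $R^2\le Cr^3/\tau$ at some point between $x(\lambda')+\tau e$ and $x(\lambda')+2\tau e$. The Lipschitz property of $R$ proves the claim.

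Apply the claim with $\lambda=1$ and $r=\tau^{15/19}$, and then with $\lambda=2\tau^{4/19}$ and $r=\tau^{13/19}$. We obtain $R(x(4\tau^{10/19}))=O(\tau^{10/19})$. Hence $R=O(\tau^{10/19})$ on $[x_j,x_j+\tau e]$, and

$$-a(-\tau)\le f(x_j+\tau e)-f(x_j)=O(\tau^{39/19}).\qquad∎$$

**Theorem 1.** *Every admissible pair of $C^{2,1}$ functions on $\mathbb R^n$ has a $C^2$ separator.*

**Proof.** Let $z\in Z$. If $a'(z)>0$, Lemma 2 and its counterpart give (B). Suppose that $a'(z)=0$. By Lemma 3 and the constancy of $a$ to the left of $t_-$, we have $U(z)\le0$ unless $z=t_-$. Likewise $W(z)\ge0$ unless $z=t_+$. Since $W(z)\le U(z)$, condition (A) can fail only if $z=t_-$ and $U(z)>0$, or $z=t_+$ and $W(z)<0$.

In the first case, Lemma 3 for $b$ and the bound $b\le\beta$ give a constant $C$ such that $b(t)<\alpha+C(t-t_-)^{39/19}$ for all $t>t_-$. Replace $a$ by

$$\min\{a,\ \alpha+C\max\{t-t_-,0\}^{39/19}\}.$$

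This preserves monotonicity, local semiconcavity, the inequality $a\geq b$, the set $Z$, and the germs of $a$ at the other points of $Z$. Since $39/19>2$, Lemma 2 shows that the minimum equals its second entry near $t_-$. So (A) now holds at $t_-$. Treat $t_+$ in the same way.

Finally, apply Lemma 1 to $\min\{a,\beta+1\}$ and $\max\{b,\alpha-1\}$, which are locally constant outside a compact interval. ∎

## 4. Sandwich theorem for analytic functions

Now let $f$ and $g$ be real analytic. On a fixed side of $0$, a *Puiseux series* means a convergent power series in $|t|^{1/N}$ for some $N$. Its *order* is its least exponent, and the zero series has order $\infty$. A continuous subanalytic function of one variable has such an expansion on each side of a point (see [3]).

We shall use the following expansion. If $x,\xi_0,\dots,\xi_N$ are vector Puiseux series vanishing at $0$, then

$$f\Big(x+\sum_i\sigma_i\xi_i\Big)-f(x)=\sum_r|t|^r\Phi_r(\sigma),\tag{7}$$

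where the $\Phi_r$ are polynomials. The expansion may be differentiated in $\sigma$. Suppose that the left side is $O(|t|^d)$ for $\sigma$ in a set with interior. Then $\Phi_r=0$ for $r<d$, and $\Phi_d$ is quasiconvex, being a pointwise limit of quasiconvex functions.

The next lemma rests on the fact that quasiconvex forms of odd degree depend on one linear form; compare [1].

**Lemma 4.** *Let $\Phi$ be analytic and quasiconvex with $\Phi(0)=0>\inf\Phi$. Suppose that $\Phi\ge0$ on $\{\ell\ge0\}$, where $\ell\ne0$ is linear. Then the lowest homogeneous part of $\Phi$ is $c\ell^\nu$, with $c>0$ and $\nu$ odd.*

**Proof.** This part is $H=\lim_{r\downarrow0}r^{-\nu}\Phi(r\,\cdot)$. It is quasiconvex, and it is nonpositive on the nonempty open set $\{\Phi<0\}$. So it takes a negative value. Since $0\le\max\{H(x),H(-x)\}$, the degree $\nu$ is odd. Hence $H$ is also quasiconcave, and thus a function of one linear form. Homogeneity and the inequality $H\ge0$ on $\{\ell\ge0\}$ finish the proof. ∎

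An analytic coercive function is constant on no segment. Therefore $S(t)$ is a single point $x(t)$, and every local minimizer of $f$ is global. It follows that $\langle v,x(t)\rangle=t$ for $t\ge t_-$, and that $a$ is strictly increasing on $[t_-,\infty)$. Together with the counterpart for $b$, this gives $Z\subset[t_-,t_+]$. The curve $x(\cdot)$ is continuous and subanalytic.

**Lemma 5.** *Let $z\ge t_-$, and translate so that $z=0$, $x(0)=0$ and $a(0)=0$. Near $0$ there is an analytic function $\bar a\ge a$ with $\bar a(t)\sim ct^\nu$, $c>0$, and the following properties.*

*(i) If $z=t_-$, then $\nu$ is even. If $z>t_-$, then $\nu$ is odd and equals the order of vanishing of $f$ at $0$.*

*(ii) On each side of $0$ (only on the right if $z=t_-$), the order of $\bar a-a$ is infinite or is a non-integer larger than $\nu$.*

**Proof.** First fix one side. Write $x=\bar x+\eta$, where $\bar x$ collects the terms with integer exponents and is regarded as a power series in $t$. Then $\langle v,\bar x(t)\rangle=t$, so $\bar a=f\circ\bar x\ge a$ on both sides. Assertion (i) follows from Lemma 4 if $z>t_-$, and from $\bar a\ge0$ and $\bar a\not\equiv0$ if $z=t_-$.

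*Step 1: $a=O(|t|^\nu)$ on the chosen side.* On the right, $0\le a\le\bar a$. On the left, let $d$ be the order of $a$. For $0\le\sigma_2\le\sigma_1\le1$, quasiconvexity gives

$$a(t)\le f(\sigma_1\bar x+\sigma_2\eta)\le0.$$

The corresponding polynomial $\Phi_d$ in (7) is therefore quasiconvex. It is negative at $(1,1)$ and nonnegative for $\sigma_1\le0$. By Lemma 4, $\Phi_d(\cdot,0)\not\equiv0$. Since $f(\sigma_1\bar x)=O(|t|^\nu)$, we get $d\ge\nu$.

*Step 2: (ii) holds on the chosen side.* Suppose that $\bar a-a$ has finite order $d$. By Step 1, $d\ge\nu$. Fix an integer $N\ge d$, and put

$$\Delta=t|t|^{d-\nu},\qquad \xi_0=\eta,\qquad \xi_i=\bar x(t+i\Delta)-\bar x(t)\quad(1\le i\le N).$$

On the convex hull of $\bar x,\bar x+\xi_0,\dots,\bar x+\xi_N$, the function $f$ is at most its largest value at these points, and at least $\min\{a(t),a(t+N\Delta)\}$. Since $a'$ and $\bar a'$ are $O(|t|^{\nu-1})$, both bounds are $\bar a(t)+O(|t|^d)$.

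Thus (7), with base point $\bar x$, gives a quasiconvex polynomial $\Phi=\Phi_d$ such that

$$\Phi(1,0,\dots,0)<0=\Phi(0),\qquad\partial_i\Phi(0)=\lim|t|^{-d}\langle\nabla f(\bar x),\xi_i\rangle .$$

By Taylor's formula, there are constants $c_i$ with $\sum_{i\ge1}c_i\xi_i=\Delta\,\bar x'(t)+O(|\Delta|^{N+1})$. Hence

$$\sum_{i\ge1}c_i\partial_i\Phi(0)=\lim|t|^{-d}\Delta\,\bar a'(t)\ne0.$$

So $\nabla\Phi(0)\neq0$. By (2), the form $\langle\nabla\Phi(0),\cdot\rangle$ is nonpositive on the open set $\{\Phi<0\}$, hence negative there. In particular $\partial_0\Phi(0)<0$, so $\langle\nabla f(\bar x),\eta\rangle$ has order exactly $d$. This series contains no integer exponent. Therefore $d\notin\mathbb Z$.

*Step 3: one function serves both sides.* Let $z>t_-$, and mark the objects obtained from the two sides by $\pm$. Suppose that $\bar a_+-\bar a_-$ has order $d<\min\{d_+,d_-\}$. The function

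$$F(t,\sigma)=f\big(\bar x_-+\sigma(\bar x_+-\bar x_-)\big)-\bar a_-(t)$$

is analytic in $t$ and is at least $a(t)-\bar a_-(t)$. This lower bound is $F(t,1)+o(t^d)$ for $t>0$, and $o(|t|^d)$ for $t<0$. Also $F\le\max\{0,F(t,1)\}$ for $0\le\sigma\le1$.

Hence $F=t^d\phi(\sigma)+O(t^{d+1})$, where the polynomial $\phi$ satisfies

$$\phi(0)=0\ne\phi(1),\qquad\phi\ge\phi(1),\qquad(-1)^d\phi\ge0.$$

Then $\phi(1)<0$, so $d$ is odd and $\phi$ is bounded and nonconstant. This is impossible.

The order of $\bar a_+-\bar a_-$ is thus at least $\min\{d_+,d_-\}$, and it is an integer or infinite. Of the two functions $\bar a_\pm$, one with the larger $d_\pm$ satisfies (ii) on both sides. ∎

**Theorem 2.** *Every admissible pair of analytic functions on $\mathbb R^n$ has a $C^{3,\gamma}$ separator for some $\gamma>0$. If both functions are pseudoconvex, the pair has an analytic separator.*

**Proof.** Let $z\in Z$, normalized so that $z=a(z)=0$. Lemma 5 and its counterpart give analytic germs with $\bar a\ge a\ge b\ge\bar b$.

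Suppose that $t_-<z<t_+$. If $\bar a=\bar b$, then $z$ is an interior point of $Z$. Otherwise $\bar a-\bar b\sim ct^N$, with $c>0$ and $N$ even. The differences $\bar a-a$ and $b-\bar b$ are $O(t^N)$, hence $o(t^N)$ by (ii). So $q_z=(\bar a+\bar b)/2$ satisfies

$$a-q_z\sim q_z-b\sim\tfrac c2t^N.$$

By (i), $q_z'>0$ on a punctured neighbourhood of $z$.

Suppose that $z=t_-$. Then $a=0$ on the left and $a\sim ct^\nu$ on the right, with $\nu$ even. On both sides $b\sim\bar b\sim c't^{\nu'}$, with $c'>0$ and $\nu'$ odd. Since $a\ge b$, we have $2\le\nu<\nu'$. For small $\gamma>0$, the function

$$q_z=\bar b+|t|^{\nu'+\gamma}$$

is $C^{3,\gamma}$, and it satisfies $b<q_z<a$ and $q_z'>0$ on a punctured neighbourhood. The case $z=t_+$ is symmetric.

Every point of the compact set $Z$ is thus interior or isolated. The interior points form a bounded set that is open and closed, so there are none, and $Z$ is finite.

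Truncate $a$ and $b$ as in Theorem 1, and use $\arctan t$ as the variable. Then $a$ and $b$ are continuous on a compact interval $J$ and differ at its ends. Outside small neighbourhoods of $Z$, follow $(a+b)/2$, cut off below and above at the heights where the adjacent germs $q_z$ end. Adding vertical segments joins the germs by a monotone path lying strictly between $b$ and $a$.

A small perturbation of this path gives a function $k_0\in C^{3,\gamma}(J)$ that equals $q_z$ near each $z\in Z$. Off $Z$, it is smooth and satisfies $k_0'>0$ and $b<k_0<a$. This proves the first assertion.

If $f$ and $g$ are pseudoconvex, every odd exponent in (i) equals $1$. Hence $t_\pm\notin Z$, $k_0\in C^\infty(J)$, and $k_0'>0$ on $J$. Moreover, for some $c>0$ and $N\ge1$,

$$\min\{a-k_0,k_0-b\}\ge c\min\{1,\operatorname{dist}(\cdot,Z)\}^N.$$

By the Weierstrass theorem and Hermite interpolation, $k_0$ can be approximated in $C^N(J)$ by polynomials with the same derivatives up to order $N$ on $Z$. A close enough approximation is increasing and lies between $b$ and $a$. ∎

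## 5. Counterexamples

Put $\theta(s)=s\chi(s)$. Fix a smooth even convex function $\rho$ such that $\rho=0$ on $[-1,1]$, $\rho''>0$ for $1<|s|<4$, and $\rho''=0$ for $|s|\ge4$. After multiplying $\rho$ by a constant, we have $\rho''\ge3|\theta''|$ and $\ell:=\rho'(4)>1$.

**Lemma 6.** *Let $Y$ be a Hilbert space, and let $P_\pm\in C^\infty(\mathbb R\times Y)$ vanish for $t\notin[2,3]$. Suppose that, on $\{|y|\le3\}$, their derivatives of order at most two are bounded and*

$$(\partial_\xi P_\pm)^2+(\partial_t\partial_\xi P_\pm)^2\le C\,\partial_\xi^2P_\pm\qquad(\xi\in Y).\tag{8}$$

*Suppose also that $\min_yP_\pm(t,y)=\pm\psi(t)$, with minimizers in $\{|y|\le1\}$. Then, for small $\kappa>0$, there is an admissible $C^\infty$ pair with $e^f$ and $g$ convex, all of whose separators equal $\log(1+t^2)+\kappa\psi(t)$ on $[2,3]\times Y$.*

**Proof.** Let $u(t)=\log(1+t^2)$. Choose a smooth $h$ with $h=u$ on $[3/2,5]$ and $h''\le\min\{u'',-c\}$ everywhere, where $c>0$. Then $h\le u$ and $h$ increases on $(-\infty,5]$. Hence $h(t)\le u(\max\{t,0\})$. Define

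$$e^{f}=(1+t^2)e^{\kappa\chi(|y|)P_+}+\rho(|y|),\qquad g=-h(t)+\kappa\chi(|y|)P_-+\rho(|y|).$$

For $|y|\le2$, the second derivative of either expression in the direction $(\sigma,\xi)$ is at least

$$c'\sigma^2+c'\kappa\,\partial^2_\xi P_\pm-C'\kappa|\sigma|\big(|\partial_\xi P_\pm|+|\partial_t\partial_\xi P_\pm|\big).$$

By (8), this is nonnegative for small $\kappa$. For $2\le|y|\le3$, a uniformly positive definite Hessian is perturbed by $O(\kappa)$. For $|y|\ge3$, there is no perturbation. So $e^f$ and $g$ are convex, and they are clearly coercive.

The given minimizers of $P_\pm(t,\cdot)$ are local, hence global, minimizers of $e^{f(t,\cdot)}$ and $g(t,\cdot)$. Therefore

$$\min_yf=u+\kappa\psi,\qquad\max_y(-g)=h+\kappa\psi.$$

The function $\psi$ is Lipschitz and supported in $[2,3]$. Thus $u(\max\{t,0\})+\kappa\psi(t)$ is a separator for small $\kappa$, and (1) holds.

At $(4,0)$ we have $f=-g$ and $\nabla f=(u'(4),0)$. So every separator depends only on $t$. On $[2,3]$ its upper and lower bounds coincide. ∎

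For $0<\delta\le1$, consider

$$q_+^\delta(s,y)=s^2y^2+\delta^2(1-y)^2,\qquad q_-^\delta(s,y)=(s^2+\delta^2)y^2-2\delta sy.$$

With $\phi(\sigma)=\sigma^2/(1+\sigma^2)$, they satisfy

$$\min_yq^\delta_\pm(s,y)=\pm\delta^2\phi(s/\delta).$$

Put $\lambda=\delta^2/(s^2+\delta^2)$. Both minimizers satisfy $y^2\le\lambda$. For $|s|\le1$,

$$\partial_y^2q^\delta_\pm=2(s^2+\delta^2),\qquad|\partial_yq^\delta_\pm|+|\partial_s\partial_yq^\delta_\pm|\le C\sqrt{s^2+\delta^2}\,\big(|y|+\sqrt\lambda\big).\tag{9}$$

**Theorem 3.** *For every modulus $\omega$, there is an admissible $C^\infty$ pair on $\mathbb R^2$, with $e^f$ and $g$ convex, that has no $C^{2,\omega}$ separator.*

**Proof.** Choose smooth functions $\zeta_j$ with disjoint supports in $(2,3)$ and $\|\zeta_j\|_{C^j}\le2^{-j}$, such that $\zeta_j$ equals a constant $c_j>0$ near a point $t_j$. Then choose $\delta_j$ so small that $\zeta_j=c_j$ near $[t_j,t_j+\delta_j]$ and $\omega(\delta_j)\le c_j^2/j$. The functions

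$$P_\pm(t,y)=\sum_j\zeta_j(t)^2q_\pm^{\delta_j}(t-t_j,y)$$

are $C^\infty$, and (9) gives (8). Lemma 6 applies with $\psi=\sum_j\zeta_j^2\delta_j^2\phi((t-t_j)/\delta_j)$.

Since $\phi''(0)=2$ and $\phi''(1)=-\frac12$,

$$\psi''(t_j)-\psi''(t_j+\delta_j)=\tfrac52c_j^2\ge j\,\omega(\delta_j).$$

Hence no separator is $C^{2,\omega}$. ∎

**Theorem 4.** *Let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. There is an admissible $C^{2,\omega}$ pair on $\mathbb R^2$ with no separator that is twice differentiable at the origin.*

**Proof.** The function

$$\Theta(\sigma,\tau)=\rho(\tau)-\sigma\tau+\theta(\sigma)\theta(\tau)$$

is convex in $\tau$, equals $\rho(\tau)$ on $[-2,2]^2$, and has bounded second and third derivatives. Also

$$\Theta(\sigma,0)=0,\qquad|\partial_\tau\Theta|\le C(1+|\sigma|),\qquad\Theta=\ell|\tau|-\sigma\tau+O(1).$$

Let $\delta_0=\delta_1=1$ and $\epsilon_j=\delta_j/\delta_{j-2}$. Choose $\delta_j>0$ successively, so small that

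$$\epsilon_j\le2^{-j}\omega(\delta_j),\qquad\delta_j\le2^{-j}\delta_{j-1}^2,\qquad j\delta_j\le\epsilon_{j-2}\delta_{j-2}\,\rho'(1+1/j),$$

where the last condition is imposed for $j\ge4$. For $j\ge2$ and $i=0,1$, put

$$T_j(s,y)=\epsilon_j\delta_j^2\,\Theta(s/\delta_j,y/\delta_j),\qquad Q_i=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}T_j.$$

Each $T_j$ vanishes near the origin. Over a distance $r$, its Hessian varies by at most $C\epsilon_j\min\{1,r/\delta_j\}\le C2^{-j}\omega(r)$. Hence $Q_i\in C^{2,\omega}$.

We estimate $\min_yQ_i(s,y)$ for $2\delta_j\le|s|\le2\delta_{j-2}$, where $j\equiv i$ is large. The terms of index less than $j$ are convex in $y$ and vanish for $|y|\le\delta_{j-2}$. The remaining terms have total slope $O(\delta_j)$ in $y$. At $|y|=(1+1/j)\delta_{j-2}$, the term $T_{j-2}$ has outward slope at least $j\delta_j$. So the minimum is attained in $|y|\le(1+1/j)\delta_{j-2}$.

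On that interval, the terms of index larger than $j$ contribute $O(2^{-j}\delta_j|s|)=o(s^2)$, and $T_j=\epsilon_j(\ell\delta_j|y|-sy)+o(s^2)$. Therefore

$$\min_yQ_i(s,y)=-\delta_j\max\{|s|-\ell\delta_j,0\}+o(s^2).$$

The main term is at least $-s^2/(4\ell)$, with equality at $|s|=2\ell\delta_j$. If $2\delta_j\le|s|\le2\delta_{j-1}$, the formula for the other parity involves $\delta_{j+1}$ and gives $o(s^2)$. Thus the functions $M_i(s)=\min_yQ_i(s,y)+s^2/(6\ell)$ satisfy, near $0$,

$$M_i=O(s^2),\qquad M_0+M_1\ge0,\qquad\liminf_{s\to0}M_i(s)/s^2<0.\tag{10}$$

Let $\zeta\ge0$ be a smooth cut-off with small support, equal to $1$ near $0$. Put

$$P_i(s,y)=\kappa\zeta(s)\chi(y)\big(Q_i(s,y)+s^2/(6\ell)\big).$$

For small $\kappa>0$, we have $|\partial_sP_i|\le\frac12$, and $\rho(y)+P_i(s,y)$ is convex in $y$ with minimum $\kappa\zeta(s)M_i(s)$.

Define $f(t,y)$ and $-g(t,y)$ as the unique solutions $s$ of

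$$s=t+\rho(t)+\rho(y)+P_0(s,y)\qquad\text{and}\qquad s=t-\rho(t)-\rho(y)-P_1(s,y),$$

respectively. By the implicit function theorem, $f,g\in C^{2,\omega}$. Their sublevel sets are obtained by turning these equations into inequalities, so they are convex and compact. If $f(t,y)<s<-g(t',y')$, then

$$t<s-\kappa\zeta(s)M_0(s)\le s+\kappa\zeta(s)M_1(s)<t'.$$

Hence (1) holds.

At the origin, $f=-g=0$ and $\nabla f=(1,0)$. So every separator is a function $k(t)$ with $k(0)=0$ and $k'(0)=1$. Evaluating at the minimizing values of $y$ gives, for small $s$,

$$k(s-\kappa M_0(s))\le s\le k(s+\kappa M_1(s)).$$

Suppose that $k(t)=t+ct^2+o(t^2)$. By (10), the first inequality forces $c<0$ and the second forces $c>0$. This is a contradiction. ∎

**Theorem 5.** *For every $\gamma\in(0,1]$, there is an admissible analytic pair on $\mathbb R^2$ with no $C^{3,\gamma}$ separator.*

**Proof.** Choose an integer $N\geq2$ with $\gamma_0=1/(2N-1)<\gamma$. Let

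$$\Gamma(s,t,y)=s+2y^{2N}+(y^{2N}-y)\tanh s-t+t^2 .$$

Since $\min(y^{2N}-y)>-1$, the derivative $\partial_s\Gamma$ has a positive lower bound. So $\Gamma=0$ defines an analytic function $s=H(t,y)$. The sets $\{H\ge s\}=\{\Gamma(s,\cdot,\cdot)\le0\}$ are convex and compact. Hence $g=-H^3$ is analytic, quasiconvex and coercive. Also $\{H>0\}=\{2y^{2N}<t-t^2\}$.

For some $c>0$, minimization in $y$ gives

$$\min_y\Gamma=s-(c+o(1))|s|^{1+\gamma_0}-t+t^2\qquad(s\to0).$$

It follows that

$$b_0(t):=\max_y(-g(t,y))=t^3+(3c+o(1))|t|^{3+\gamma_0}.$$

Let $f=M(t^2+y^2)$. For large $M$, the function $M\max\{t,0\}^2$ is a separator, so the pair is admissible.

Every separator vanishes at the origin and is positive on $\{H>0\}$. This set contains a positive multiple of each vector with $t>0$. The separator is therefore a non-decreasing function $k(t)$. It satisfies $k\ge b_0$ everywhere, and $k\le0$ for $t\le0$.

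If $k\in C^{3,\gamma}$, these inequalities force its cubic Taylor polynomial at $0$ to be $t^3$. Then $k=t^3+O(|t|^{3+\gamma})$, which contradicts $k\ge b_0$. ∎

## 6. Discussion

For real-valued convex pairs on $\mathbb R^n$ there is an affine separator, whatever the smoothness of the data. Theorem 3 shows how quickly this is lost. Once one of the two functions is allowed to be the logarithm of a convex function, $C^\infty$ data guarantee only a $C^2$ separator.

The results also describe optimal dual variables. Let $\lambda=\min(f+g)$, and let $(f,g-\lambda)$ be admissible. Then

$$\min(f+g)=\max_K\{\inf(f-K)+\inf(g+K)\},$$

where $K$ ranges over the real-valued evenly quasiaffine functions. Up to additive constants, the maximizers are exactly the separators of $(f,g-\lambda)$. The pairs in Section 5 all have $\lambda=0$, so our bounds are sharp for this duality as well.

We end with two examples that satisfy the hypotheses of [9, Theorem 1] but lie outside those of our Theorem 1.

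**Example 1 (finite dimension is needed).** Let $Y$ be the space of square-summable sequences. Put $t_j=\frac52+4^{-j}$ and $\delta_j=16^{-j}$. Let $\zeta$ be smooth, supported in $(2,3)$, and equal to $1$ near $\frac52$. Define

$$P_\pm(t,y)=\zeta(t)^2\sum_{j\ge1}q_\pm^{\delta_j}(t-t_j,2y_j).$$

The sum is a continuous polynomial. The intervals $|t-t_j|<4^{-j}/2$ are disjoint, and outside the $j$-th one we have

$$\lambda_j:=\frac{\delta_j^2}{(t-t_j)^2+\delta_j^2}\le4\cdot16^{-j}.$$

So $\sum_j\lambda_j\le2$, and the minimizers lie in the unit ball. Inequality (8) follows from (9) and the Cauchy–Schwarz inequality. Thus Lemma 6 applies.

Since $|\phi''(\sigma)|\le6(1+\sigma^2)^{-2}$, we get $\psi''(t_j)\ge\frac32$ and $\psi''(t_j+\delta_j)\le0$ for large $j$. This admissible $C^\infty$ pair on a Hilbert space has no $C^2$ separator.

**Example 2 (coercivity is needed).** Let $F(t,y)$ and $H(t,y)$ be the solutions $s$ of

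$$t=s\rho(s)-e^{y-s}\qquad\text{and}\qquad t=s\rho(s)+e^{y+s},$$

respectively. Then $f=\arctan F$ and $g=-\arctan H$ are bounded, quasiconvex and $C^\infty$ on $\mathbb R^2$. If $F(t,y)<s<H(t',y')$, then $t<s\rho(s)<t'$. So (1) holds.

Every separator is at most $-\pi/4$ on $\{t\le-e^{y+1}\}$ and at least $\pi/4$ on $\{t\ge e^{y+1}\}$. The differences between points of the second set and points of the first fill the half-plane $\{t>0\}$. Hence every separator depends only on $t$, and it is discontinuous at $t=0$.
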